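# Provably Sample-Efficient Imitation Learning from Partial Observation Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Imitation Learning from Observation alone (ILFO) when observations do not determine the state, so the demonstrator's unrecorded actions can have hidden, lasting effects. We give a model-based algorithm that needs no structural condition on the dynamics and whose sample complexity is independent of the numbers of states and observations. Consider a $\gamma$-observable POMDP with $K$ actions and horizon $H$, a model class $\mathcal M$ and a policy class $\Pi$. For fixed $K$ and $\gamma$, the algorithm imitates to accuracy $\epsilon$ from $O(\epsilon^{-2}\log(|\mathcal M||\Pi|))$ videos and $\tilde O((H/\epsilon)^{\lambda+3}\log|\mathcal M|)$ episodes, where
$$\lambda=\frac{\log K}{\log(1/(1-\gamma))}.$$
If no policy reproduces the videos, it comes within a factor three of the best one in $\Pi$. We prove that $\tilde\Omega((H/\epsilon)^\lambda)$ episodes are necessary, which determines the exponent up to an additive constant. The lower bound uses correlated sensor and process noise. With independent noise, we obtain a bound polynomial in all parameters for a known sensor, and a quasi-polynomial bound for an unknown sensor with a bounded left inverse.

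## 1 Introduction

Imitation Learning (IL) uses demonstrations to avoid the exploration that makes Reinforcement Learning (RL) expensive. When demonstrations include actions, log-loss behavior cloning matches an expert from a class $\Pi$ using $O(\log|\Pi|/\epsilon^2)$ trajectories (Foster et al., 2024). Hidden state does not affect this bound, because the history of observations and actions can serve as the state.

Videos carry no actions. Sun et al. (2019) showed that ILFO is nevertheless tractable in large Markov decision processes (MDPs). The model-based version of their algorithm FAIL needs polynomially many samples and no structural condition on the dynamics. Their observations, however, are Markov states. Real cameras drop frames and suffer occlusions, so the effect of an action can stay hidden and surface much later.

Existing arguments do not cover this situation. The history cannot serve as the state, because its actions are missing from the demonstrations. With a sensor of quality $\gamma$, matching a frame to error $\Delta$ matches the latent state only to error $\Delta/\gamma$, so the induction behind FAIL loses a factor $1/\gamma$ at every step. RL guarantees for partially observable MDPs (POMDPs) grow with the number of latent states or with a global rank (Liu et al., 2022; Chen et al., 2023a), and both can be exponentially large.

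We look for a guarantee with three properties: (1) it holds for *every bounded cost* on videos; (2) it depends on *neither the number of states nor the number of observations*; and (3) it constrains *only the sensor*, leaving the dynamics and the demonstrator arbitrary.

Our algorithm, *Rehearsal*, picks a model and a policy that together explain the videos, tries the policy, and refits. Its cost is governed by the *hidden rank*, the dimension spanned by the beliefs when the video is held fixed and only the unrecorded actions vary (Theorem 1). Observability alone bounds this rank (Theorem 2), which gives all three properties. To our knowledge, this is the first such guarantee for ILFO under partial observability. We then show that the resulting exponent $\lambda$ is necessary (Theorem 4). Finally, for independent noise, we remove the exponential dependence on $1/\gamma$ when the sensor is known (Theorem 7) or has a bounded left inverse (Theorem 8).

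## 2 Preliminaries

A POMDP $M$ has horizon $H\ge2$, finite latent spaces $\mathcal S_h$, finite observation spaces $\mathcal X_h$, and actions $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. It starts at $s_1\sim\rho$. At step $h$ the agent sees a frame $x_h\sim O_h(\cdot|s_h)$. If $h<H$, it then picks $a_h$, and $s_{h+1}\sim P_h(\cdot|s_h,x_h,a_h)$. Dependence of $P_h$ on $x_h$ models correlated sensor and process noise. When it is absent, as in the textbook model, we say that $M$ has *independent noise*.

A history is $\tau_h=(x_1,a_1,\dots,x_{h-1},a_{h-1})$, and a *video* is $x_{1:H}$. Policies are randomized and history-dependent, so a mixture of policies is a policy. We write $\mathbb P_M^\pi$ for the law of the trajectory and $\mu_M^\pi$ for the law of the video. Symbols without a model index refer to the true environment $M^\star$. Its belief $b(\tau_h)$ is the law of $s_h$ given $\tau_h$.

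The learner receives $n$ independent videos from an *arbitrary* distribution $\mu^\star$. It can also run episodes in $M^\star$, always starting from $\rho$. Its goal is to make $\mathrm{TV}(\mu^\pi,\mu^\star)$ small, since this bounds its excess cost over the demonstrator for every cost $c(x_{1:H})\in[0,1]$. Set
$$\mathrm{opt}=\min_{\pi\in\Pi}\mathrm{TV}(\mu^\pi,\mu^\star).$$
This is zero if the demonstrator is a policy in $\Pi$. It may be positive if the demonstrator has another body or better senses.

**Notation.** Unmarked norms are $\ell_1$ norms. The policy $\pi^{[h]}$ follows $\pi$ before step $h$ and acts uniformly from step $h$ on. For a signed vector $v$ on the step-$h$ states of $M$, let
$$B_h^M(x,a)v=\sum_s P_h^M(\cdot|s,x,a)\,O_h^M(x|s)\,v(s).$$
Let $F_h^{M,\sigma}v$ be the signed law of $(x_h,a_h,\dots,x_H)$ when a policy $\sigma$ is run from $v$. Write $U_h^M$ for this map when $\sigma$ is uniform. Then
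$$\|F_h^{M,\sigma}v\|\le\|v\|,\qquad (U_h^Mv)(x,a,\cdot)=\tfrac1K\,U_{h+1}^MB_h^M(x,a)v.\tag{1}$$

**Observability** (Even-Dar et al., 2007; Golowich et al., 2022). A POMDP is $\gamma$-*observable* if $\|O_hb-O_hb'\|\ge\gamma\|b-b'\|$ for all $h$ and all distributions $b,b'$. One example is a sensor that shows the state with probability $\gamma$ and a blank frame otherwise. Appendix B shows that observability implies
$$\|O_hv\|\ge\tfrac\gamma2\|v\|\quad\text{for every signed }v.\tag{2}$$

### 2.1 Assumptions

**Assumption 1 (Realizability).** The classes $\mathcal M$ and $\Pi$ are finite, and $M^\star\in\mathcal M$. Different models may have different latent spaces and sensors.

**Assumption 2 (Stability).** For some $\kappa\ge1$, we have $\|F_h^{M,\sigma}v\|\le\kappa\|U_h^Mv\|$ for all $M\in\mathcal M$ and all $h,\sigma,v$.

Stability says that random play notices any difference that some policy can notice. It is a variant of the B-stability of Chen et al. (2023a). By (1) and (2), $\gamma$-observable models are stable with $\kappa=2/\gamma$.

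## 3 Algorithm

### 3.1 Choosing a Model and a Policy via a Min-Max Game

Like model-based FAIL, we build discriminators from the model class. Ours act on whole videos and follow Yatracos (1985):
$$\mathcal F=\big\{\mathbf 1[\mu_M^\pi>\mu_{M'}^{\pi'}]:M,M'\in\mathcal M,\ \pi,\pi'\in\Pi\big\}.$$
Let $d_{\mathcal F}(\mu,\mu')=\max_{f\in\mathcal F}|\mathbb E_\mu f-\mathbb E_{\mu'}f|$, and let $\hat\mu$ be the empirical law of the videos. Given $\mathcal M'\subseteq\mathcal M$, we solve
$$\min_{M\in\mathcal M',\ \pi\in\Pi}\ d_{\mathcal F}(\mu_M^\pi,\hat\mu).\tag{3}$$

### 3.2 Rehearsal

A solution of (3) may attribute the videos to the wrong actions, and only interaction can expose this. Let $\beta=\log(4|\mathcal M|/\delta)$. A model *survives* if its log-likelihood on all episodes collected so far is within $\beta$ of the maximum over $\mathcal M$.

> **Algorithm 1 (Rehearsal).** For $k=1,\dots,T$:
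> 1. Let $(M_k,\pi_k)$ solve (3) over the surviving models.
> 2. For each $h=1,\dots,H$, collect one episode with $\pi_k^{[h]}$.
>
> Output the uniform mixture $\hat\pi$ of $\pi_1,\dots,\pi_T$.

### 3.3 Analysis of Algorithm 1

**Definition (Hidden rank).** The *$L$-view* of $\tau_h$ consists of all its frames and its last $\min(L,h-1)$ actions. The environment has *hidden rank $(L,d,\eta)$* if, for every $\pi$ and $h$, one can assign to each $L$-view a subspace $V\subseteq\mathbb R^{\mathcal S_h}$ of dimension at most $d$ so that
$$\mathbb E^\pi\Big[\min_{y\in V(\text{view of }\tau_h)}\|b(\tau_h)-y\|\Big]\le\eta.$$

Each video gets its own subspaces. Thus every MDP has hidden rank $(1,1,0)$, however large the rank of its transitions.

**Theorem 1 (Sample Complexity of Rehearsal).** *Let Assumptions 1 and 2 hold, and let $M^\star$ have hidden rank $(L,d,\eta)$ with $d\ge1$. Put $\epsilon_{\rm v}=\sqrt{\log(2|\mathcal M||\Pi|/\delta)/n}$ and $\iota=\log(2T)$. With probability at least $1-\delta$, for every $\epsilon\in(0,1]$,*
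$$\mathrm{TV}(\mu^{\hat\pi},\mu^\star)\le3\,\mathrm{opt}+2\epsilon_{\rm v}+\epsilon+C\kappa KH\left(\iota\sqrt{\frac{K^Ld(d^2+\beta)}{\epsilon T}}+\eta\sqrt{d\iota}\right),$$
*where $C$ is a universal constant.*

The proof, in Appendix A, stops following an episode once its video becomes much likelier under the learner than under the demonstrator. What remains is dominated by $\mu^\star/\epsilon$. The model therefore has to be learned only across the action histories behind the demonstrated videos.

**Theorem 2 (Observability Bounds the Hidden Rank).** *For $\gamma\in(0,1)$ and $L\ge1$, every $\gamma$-observable POMDP has hidden rank*
$$\Big(L,\ \ 2L\big\lceil 9L^2/(1-\gamma)^2\big\rceil,\ \ e(1-\gamma)^L\Big).$$

The reason is that each frame narrows the state to a short list with probability nearly $\gamma$. After such a frame, earlier actions affect only the weights on that list. Appendix B proves the theorem and the following consequence.

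**Corollary 3 (ILFO in Observable POMDPs).** *Fix $K$ and $\gamma\in(0,1)$. Let Assumption 1 hold, with every model $\gamma$-observable. With probability at least $1-\delta$, Algorithm 1 achieves $\mathrm{TV}(\mu^{\hat\pi},\mu^\star)\le3\,\mathrm{opt}+\epsilon$ using*
$$O\big(\epsilon^{-2}\log(2|\mathcal M||\Pi|/\delta)\big)\text{ videos}\quad\text{and}\quad\tilde O\big((H/\epsilon)^{\lambda+3}\beta\big)\text{ episodes}.$$
*Here $\tilde O$ hides a factor $C\log^C(2H\beta/\epsilon)$, where $C$ depends only on $K$ and $\gamma$.*

The number of videos does not depend on $H$, $K$ or $\gamma$.

## 4 The Gap Between Full and Partial Observation

RL in observable POMDPs needs $2^{\Omega(H)}$ episodes, because the class contains the tree MDPs of Sun et al. (2019). So by Corollary 3 the exponential advantage of ILFO over RL survives partial observation. Partial observation still has a price, and $\lambda$ measures it.

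**Theorem 4 (The Exponent $\lambda$ Is Necessary).** *Let $\gamma\in(0,1)$ and $\epsilon\in(0,1/4]$. Suppose that $L_0=\lceil\log(H/\epsilon)/\log\frac1{1-\gamma}\rceil\le H-3$. There are $\gamma$-observable models $M_\theta$ and experts $\pi_\theta$, indexed by at most $K^{L_0}$ values of $\theta$, with the following properties.*

1. *The models share a known sensor and a known cost $c(x_H)\in\{0,1\}$, and $\pi_\theta$ has zero cost in $M_\theta$.*
2. *Consider any algorithm that receives any number of expert videos and runs at most*
$$\frac1{4K^2}\Big(\frac{H}{40\epsilon(L_0+2)}\Big)^{\lambda}-2$$
*episodes. For some $\theta$, with probability at least $1/2$ it outputs a policy of expected cost greater than $\epsilon$.*

For small $\gamma$ we have $\lambda\approx(\log K)/\gamma$, so no bound polynomial in $1/\gamma$ holds in general. In this family, a single demonstration with actions would identify $\theta$. Appendix C proves the theorem and also the next proposition, which shows that neither hypothesis of Theorem 1 suffices alone.

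**Proposition 5.** *Let $K\ge3$. There are two families with independent noise, $\mathrm{opt}=0$ and $|\mathcal M|,|\Pi|\le K^H$, on which any algorithm that runs $N$ episodes attains total variation at most $1/4$ with worst-case probability at most $(N+1)/(K-1)^{H-1}$. One family has hidden rank $(0,2,0)$. The other is stable with $\kappa=K$.*

## 5 Case Study

In two settings, Algorithm 1 has sample complexity polynomial in all parameters.

### 5.1 Mixed Observability

Suppose each frame can be emitted by at most $m$ latent states. For example, a rich scene is visible, while a contact mode with $m$ values is hidden. The belief $b(\tau_h)$ is then a combination of at most $m$ vectors $P_{h-1}(\cdot|s,x_{h-1},a_{h-1})$. So the hidden rank is $(1,m,0)$, and Theorem 1 gives the following.

**Corollary 6.** *In this setting, under Assumptions 1 and 2, Algorithm 1 attains error $3\,\mathrm{opt}+\epsilon$ with the videos of Corollary 3 and $\tilde O(\kappa^2K^3H^3m(m^2+\beta)/\epsilon^3)$ episodes.*

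From here on, $\tilde O$ hides only fixed powers of logarithms. The case $m=\kappa=1$ covers MDPs, including those where the videos cannot be reproduced.

### 5.2 Calibrated Sensors

Suppose the camera is known and only the dynamics must be learned.

**Theorem 7.** *Let Assumption 1 hold with $\mathrm{opt}=0$. Suppose all models have independent noise and share the same latent spaces and $\gamma$-observable sensors. With probability at least $1-\delta$, Algorithm 1 attains $\mathrm{TV}(\mu^{\hat\pi},\mu^\star)\le\epsilon$ for*
$$n=O\Big(\frac{H^2\log(2|\mathcal M||\Pi|/\delta)}{\gamma^2\epsilon^2}\Big),\qquad T=\tilde O\Big(\frac{H^4K^2\beta}{\gamma^4\epsilon^4}\Big).$$

The proof is in Appendix D. The family of Theorem 4 meets every hypothesis here except independent noise. That hypothesis alone therefore separates polynomial from exponential dependence on $1/\gamma$.

## 6 Discussion on Related Work

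The closest guarantee is model-based FAIL (Sun et al., 2019). Like later work on state-only data (Kidambi et al., 2021; Song et al., 2024), it takes observations to be Markov. Inverse-dynamics methods (Torabi et al., 2018; Morin et al., 2026) infer actions from frames. They cannot evade Theorem 4, where the videos are independent of the actions that must be learned. Rafailov et al. (2021) and Giammarino et al. (2024) treat visual imitation as a POMDP. They bound suboptimality by a divergence between latent distributions, but do not bound the number of episodes needed to make it small.

Several of our tools come from earlier work. Likelihood confidence sets with exploratory continuations are from Liu et al. (2022), and Lemma A.3 adapts their error decomposition and that of Chen et al. (2023a). Those papers pay for a rank taken over all histories. Lemma A.4 combines the elliptical potential with the coverability argument of Xie et al. (2023), which Appendix D also uses. Lemma B.1 is a list version of a theorem of Dor (1975) on copies of $\ell_1$ in $L_1$. Dor's theorem corresponds to one guess that succeeds with probability $\gamma^2$, whereas the exponent $\lambda$ requires the rate $\gamma$. Short windows also appear in the filter stability bound of Golowich et al. (2022), where the window length grows with the number of states.

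## 7 Forward Training with an Unknown Sensor

Theorems 4 and 7 leave one question open.

> *With independent noise, can the exponential dependence on $1/\gamma$ be avoided when the sensor must also be learned?*

We show that it can when the true sensors are $\gamma$-*invertible*. This means that there are matrices $O_h^+$ with $O_h^+O_h=I$ and $\|O_h^+z\|\le\|z\|/\gamma$ for all $z$. It is the single-step revealing condition of Chen et al. (2023b). The learner does not know $O_h^+$.

Like FAIL, the algorithm moves forward in time. At step $t$ it builds a mixture of policies that covers the expert's latent states. Each such construction amplifies earlier errors. We limit the amplification by starting from a cover at a dyadic distance before $t$, so that an error passes through only $O(\log H)$ constructions. Set
$$G=\frac{50K^2H}{\gamma^3},\qquad J=\lceil\log_2H\rceil,\qquad\zeta=\epsilon G^{-J-1},\qquad\epsilon_j=\frac{10K^2H}{\gamma^2}G^j\zeta.$$

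**Weighted policies.** A weighted policy $\omega$ is a finite nonnegative combination of policies, with total weight $|\omega|$. We extend $\mathbb P_M^\omega$ and $\omega^{[h]}$ linearly. To *rehearse $\omega$ at step $h$* is to collect $\lceil12\beta|\omega|^2/\zeta^2\rceil$ episodes from $\omega^{[h]}/|\omega|$.

**Splices.** Fix $u\le t-2$ and a weighted policy $\omega_u$. A *splice* $\xi$ is a finite list of pairs $(\sigma_i,f_i)$. Each $\sigma_i$ is a policy that acts from step $u$, ignores $\tau_u$ and $x_u$, and plays $a_{t-1}$ uniformly. The functions $f_i:\mathcal X_u\to\mathbb R$ satisfy $\sum_i|f_i(x)|\le1/\gamma$. The splice has the signed law
$$\mathbb P_M^\xi=\sum_i f_i(x_u)\,\mathbb P_M^{\,\omega_u\text{ then }\sigma_i}.$$
Let $\bar\xi$ be the weighted policy of weight $|\omega_u|/\gamma$ that follows $\omega_u$ and then switches to $\sigma_i$ with probability $\gamma|f_i(x_u)|$. With the remaining probability it acts uniformly.

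**Tests.** Let $\tilde\mu$ be the video law that solves (3) over all of $\mathcal M$, with marginals $\tilde\mu_h$. A splice $\xi$ is *certified* at level $j$ if two conditions hold:

- The $x_t$-marginals of $\mathbb P_M^\xi$ for any two surviving models are within $\epsilon_j$ of each other.
- Every surviving model has $\|(|\mathbb P_M^\xi(x_{t-1}=\cdot)|-\tilde\mu_{t-1})_+\|\le\epsilon_j$.

The splice is *explained* by $\omega$ if some $g:\mathcal X_{t-1}\to[-1/\gamma,1/\gamma]$ satisfies, for every surviving $M$,
$$\Big\|\mathbb P_M^\xi(x_t=\cdot)-\sum_xg(x)\,\mathbb P_M^{\omega^{[t-1]}}(x_{t-1}=x,\ x_t=\cdot)\Big\|\le\frac{4\epsilon_j}\gamma.$$

> **Algorithm 2 (Dyadic Forward Training).** Let $\omega_1$ be any policy, with weight one, and rehearse it at step 1. For $t=2,\dots,H$:
> 1. Let $2^j$ be the largest power of two dividing $t-1$, and set $u=t-2^j$.
> 2. If $j=0$, set $\omega_t=K\omega_{t-1}^{[t-1]}$.
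> 3. If $j\ge1$, start from $\omega=0$. While some splice $\xi$ of $\omega_u$ is certified at level $j$ but not explained by $\omega$, add $\bar\xi$ to $\omega$ and rehearse $\omega$ at step $t-1$. Then set $\omega_t=(K/\gamma)\,\omega^{[t-1]}$.
> 4. Rehearse $\omega_t$ at step $t$.
>
> Output $\hat\pi\in\arg\min_{\pi\in\Pi}\max_{M\text{ surviving}}\|\mu_M^\pi-\tilde\mu\|$.

**Theorem 8 (Unknown Sensor).** *Let Assumption 1 hold with $\mathrm{opt}=0$ and every model $\gamma$-observable. Suppose $M^\star$ has independent noise and $\gamma$-invertible sensors. Given $n\ge16\zeta^{-2}\log(2|\mathcal M||\Pi|/\delta)$ videos, with probability at least $1-\delta$ Algorithm 2 attains $\mathrm{TV}(\mu^{\hat\pi},\mu^\star)\le\epsilon$ using*
$$\beta\cdot\epsilon^{-O(\log H)}\,(KH/\gamma)^{O(\log^2H)}\ \text{ episodes}.$$

The proof is in Appendix E.

## 8 Conclusion and Future Work

Videos can replace exploration even when they show neither actions nor states. For observable POMDPs, the exponent of $H/\epsilon$ in the number of episodes lies between $\lambda$ and $\lambda+3$.

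Our guarantees are statistical, and we do not claim that either algorithm is computationally efficient. We also do not know whether Theorem 8 can be made polynomial. The lower bound uses an expert that randomizes and remembers its own actions, so deterministic experts may be easier to imitate.

## References

- Chen, F., Bai, Y., and Mei, S. Partially observable RL with B-stability: Unified structural condition and sharp sample-efficient algorithms. *ICLR*, 2023a.
- Chen, F., Wang, H., Xiong, C., Mei, S., and Bai, Y. Lower bounds for learning in revealing POMDPs. *ICML*, 2023b.
- Dor, L. E. On projections in $L_1$. *Annals of Mathematics*, 1975.
- Even-Dar, E., Kakade, S., and Mansour, Y. The value of observation for monitoring dynamic systems. *IJCAI*, 2007.
- Foster, D., Block, A., and Misra, D. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.
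- Giammarino, V., Queeney, J., and Paschalidis, I. Adversarial imitation learning from visual observations using latent information. *TMLR*, 2024.
- Golowich, N., Moitra, A., and Rohatgi, D. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.
- Kidambi, R., Chang, J., and Sun, W. MobILE: Model-based imitation learning from observation alone. *NeurIPS*, 2021.
- Liu, Q., Chung, A., Szepesvári, C., and Jin, C. When is partially observable reinforcement learning not scary? *COLT*, 2022.
- Morin, S., Byeon, M., Jolicoeur-Martineau, A., and Lachapelle, S. On the sample efficiency of inverse dynamics models for semi-supervised imitation learning. arXiv:2602.02762, 2026.
- Rafailov, R., Yu, T., Rajeswaran, A., and Finn, C. Visual adversarial imitation learning using variational models. *NeurIPS*, 2021.
- Song, Y., Bagnell, J. A., and Singh, A. Hybrid reinforcement learning from offline observation alone. *ICML*, 2024.
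- Sun, W., Vemula, A., Boots, B., and Bagnell, J. A. Provably efficient imitation learning from observation alone. *ICML*, 2019.
- Torabi, F., Warnell, G., and Stone, P. Behavioral cloning from observation. *IJCAI*, 2018.
- Xie, T., Foster, D., Bai, Y., Jiang, N., and Kakade, S. The role of coverage in online reinforcement learning. *ICLR*, 2023.
- Yatracos, Y. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A Proof of Theorem 1

Write $\mathrm{Hel}^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, so that $\|p-q\|\le2\,\mathrm{Hel}(p,q)$. The first two lemmas are standard. All our upper bounds are proved on the intersection of their events.

**Lemma A.1.** *With probability at least $1-\delta/2$, the following holds at all times. The model $M^\star$ survives, and every surviving $M$ satisfies $\sum_i\mathrm{Hel}^2(\mathbb P_M^{\sigma_i},\mathbb P^{\sigma_i})\le3\beta$, where $\sigma_i$ is the policy of the $i$-th episode so far.*

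*Proof.* Let $Z_M$ be the running likelihood ratio of $M$ to $M^\star$, and let $S_M$ be the running sum in the statement. Both $Z_M$ and $\sqrt{Z_M}\,e^{S_M/2}$ are nonnegative supermartingales, the latter because $\sum\sqrt{pq}=1-\mathrm{Hel}^2(p,q)/2$. By Ville's inequality and a union bound, they all stay below $e^\beta$ with probability at least $1-2|\mathcal M|e^{-\beta}=1-\delta/2$. The first bound shows that $M^\star$ survives. A surviving $M$ has $Z_M\ge e^{-\beta}$, so the second gives $S_M\le3\beta$. ∎

**Lemma A.2.** *With probability at least $1-\delta/2$, every solution $(M,\pi)$ of (3) over a set containing $M^\star$ satisfies $\mathrm{TV}(\mu_M^\pi,\mu^\star)\le3\,\mathrm{opt}+2\epsilon_{\rm v}$.*

*Proof.* Hoeffding's inequality and $|\mathcal F|\le(|\mathcal M||\Pi|)^2$ give $d_{\mathcal F}(\hat\mu,\mu^\star)\le\epsilon_{\rm v}$ with this probability. Let $\pi^\circ$ attain $\mathrm{opt}$. By the choice of $\mathcal F$ and the optimality of $(M,\pi)$,
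$$\mathrm{TV}(\mu_M^\pi,\mu^{\pi^\circ})=d_{\mathcal F}(\mu_M^\pi,\mu^{\pi^\circ})\le2d_{\mathcal F}(\mu^{\pi^\circ},\hat\mu)\le2\,\mathrm{opt}+2\epsilon_{\rm v}.$$
The triangle inequality finishes the proof. ∎

To compare models with different latent spaces, define for each vector $y$ on the true step-$h$ states
$$N_h^M(y)=\min_v\|U_h^Mv-U_hy\|.$$
This is the distance from $U_hy$ to a fixed subspace. Hence $N_h^M$ is a seminorm, and $N_h^M(y)\le\|y\|$.

**Lemma A.3.** *Fix $M\in\mathcal M$, steps $u\le t$, a policy $\sigma$ acting from step $u$, and vectors $v,y$ on the step-$u$ states of $M$ and $M^\star$. Let $\mathcal G$ be a prefix-closed set of histories that begin at step $u$. Define $y(\emptyset)=y$ and $y(\tau_h,x,a)=\sigma(a|\tau_h,x)B_h(x,a)y(\tau_h)$. Then the $(\tau_t,x_t)$-marginals of $F_u^{M,\sigma}v$ and $F_u^\sigma y$, restricted to $\tau_t\in\mathcal G$, differ in norm by at most*
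$$2\kappa K\Big(\|U_u^Mv-U_uy\|+\sum_{h=u+1}^t\ \sum_{\tau_h\in\mathcal G}N_h^M(y(\tau_h))\Big).$$

*Proof.* Put $v(\emptyset)=v$. For $h>u$, let $v(\tau_h)$ attain $N_h^M(y(\tau_h))$. Set
$$e_h=\sum_{\tau_h\in\mathcal G}\|U_h^Mv(\tau_h)-U_hy(\tau_h)\|.$$
Define signed measures $R_h(\tau_h,\cdot)=F_h^{M,\sigma|\tau_h}v(\tau_h)$, where $\sigma|\tau_h$ is the continuation of $\sigma$ after $\tau_h$. Then $R_u=F_u^{M,\sigma}v$. The restricted marginal of $R_t$ is within $e_t$ of the true one.

At $\tau'=(\tau_h,x,a)$, the difference $R_h-R_{h+1}$ equals $F_{h+1}^{M,\sigma|\tau'}$ applied to $\sigma(a|\tau_h,x)B_h^M(x,a)v(\tau_h)-v(\tau')$. By stability and the triangle inequality, its norm is at most
$$\kappa\|U_{h+1}^MB_h^M(x,a)v(\tau_h)-U_{h+1}B_h(x,a)y(\tau_h)\|+\kappa\|U_{h+1}y(\tau')-U_{h+1}^Mv(\tau')\|.$$
By (1), the sum over $\tau'\in\mathcal G$ is at most $\kappa(Ke_h+e_{h+1})$. Now sum over $u\le h<t$ and add $e_t$. Each $e_h$ receives a coefficient of at most $2\kappa K$. ∎

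Call a sequence of frames *live in round $k$* if each of its prefixes $x_{1:t}$ satisfies $\mu^{\pi_k}(x_{1:t})\le\mu^\star(x_{1:t})/\epsilon$. Set $p_k(\tau_h)=\mathbb P^{\pi_k}(\tau_h)$ if the frames of $\tau_h$ are live, and $p_k(\tau_h)=0$ otherwise.

**Lemma A.4.** *For every $h\ge2$,*
$$\frac1T\sum_k\sum_{\tau_h}p_k(\tau_h)N_h^{M_k}(b(\tau_h))=O\left(\iota\sqrt{\frac{K^Ld(d^2+\beta)}{\epsilon T}}+\eta\sqrt{d\iota}\right).$$

*Proof.* Write $N_k=N_h^{M_k}$ and $\tau=\tau_h$.

*Error on past rounds.* Under $\pi_j^{[h]}$, the true law of the future given $\tau$ is $U_hb(\tau)$. In $M_k$ it is $U_h^{M_k}b'$, where $b'$ is that model's belief, chosen arbitrarily if $\tau$ is impossible there. So $N_k(b(\tau))$ is at most twice the Hellinger distance between these conditional laws.

For distributions $p,q$ and kernels $Q,Q'$, the triangle inequality and data processing give
$$\mathrm{Hel}(p\otimes Q,p\otimes Q')\le\mathrm{Hel}(p\otimes Q,q\otimes Q')+\mathrm{Hel}(q,p)\le2\,\mathrm{Hel}(p\otimes Q,q\otimes Q').$$
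Lemma A.1 therefore yields
$$\sum_{j<k}\sum_\tau p_j(\tau)N_k(b(\tau))^2\le48\beta.\tag{4}$$

*Cells.* Apply the definition of hidden rank to $\hat\pi$. Write $b(\tau)=y(\tau)+r(\tau)$, where $y(\tau)$ is a closest point of the assigned subspace. Then $\|r\|\le1$, $\|y\|\le2$, and $\sum_{k,\tau}p_k(\tau)\|r(\tau)\|\le T\eta$.

Group the histories into cells according to their $L$-view and the largest integer $i\le\lceil\log_2T\rceil$ with $\|r(\tau)\|\le2^{-i}$. For a cell $c$, put
$$r_c=2^{-i},\qquad q_c=\mu^\star(x_{1:h-1})/\epsilon,\qquad m_k^c=\sum_{\tau\in c}p_k(\tau),\qquad m^c=\sum_km_k^c.$$
On $c$ we have $\|r(\tau)\|\le r_c\le2\|r(\tau)\|+1/T$. Liveness gives $m_k^c\le q_c$, so cells with $q_c=0$ can be dropped. Also $Z:=\sum_cq_c=O(K^L\iota/\epsilon)$.

*Potential in one cell.* Use coordinates in an Auerbach basis of the cell's subspace. This is a basis of unit vectors in which every coordinate of $y$ is at most $\|y\|$ in absolute value. Define
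$$\Lambda_k=4dq_cI+\sum_{j<k}\sum_{\tau\in c}p_j(\tau)y(\tau)y(\tau)^\top,\qquad\alpha_k^c=\sum_{\tau\in c}p_k(\tau)\,y(\tau)^\top\Lambda_k^{-1}y(\tau).$$
Then $\alpha_k^c\le1$, $\det\Lambda_{k+1}\ge(1+\alpha_k^c)\det\Lambda_k$, and $\Lambda_{T+1}\preceq(1+T)\Lambda_1$. Hence
$$\sum_k\alpha_k^c\le A:=2d\log(1+T).$$

Expand $y=\Lambda_k(\Lambda_k^{-1}y)$ as a combination of the basis vectors and the vectors $y(\tau)$. Subadditivity of $N_k$ and Cauchy–Schwarz give
$$N_k(y)^2\le y^\top\Lambda_k^{-1}y\cdot\Big(4d^2q_c+\sum_{j<k}\sum_{\tau\in c}p_j(\tau)N_k(y(\tau))^2\Big).$$
Let $S_k^c$ be the part of the sum (4) that comes from $c$. Since $N_k(y(\tau))^2\le2N_k(b(\tau))^2+2r_c^2$, we obtain
$$\sum_{\tau\in c}p_k(\tau)N_k(y(\tau))\le\sqrt{m_k^c\alpha_k^c}\,\Big(\sqrt{2S_k^c}+2d\sqrt{q_c}+r_c\sqrt{2m^c}\Big).$$

*Summation.* We sum the three terms over $k$ and $c$ by Cauchy–Schwarz, using $m_k^c\le q_c$, $\sum_k\sqrt{m_k^c\alpha_k^c}\le\sqrt{m^cA}$ and $\sum_cm^c\le T$. They contribute at most
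$$\sqrt{96\beta TZA},\qquad2d\sqrt{TZA},\qquad\sqrt{2A}\sum_cr_cm^c\le\sqrt{2A}\,(2T\eta+1).$$
Replacing $y(\tau)$ by $b(\tau)$ adds at most $T\eta$. Dividing by $T$ proves the lemma. ∎

**Proof of Theorem 1.** Fix $k$. The minimal non-live prefixes define disjoint events, and on each of them $\mu^\star<\epsilon\mu^{\pi_k}$. So the non-live videos have $\mu^\star$-mass at most $\epsilon$. Using $\mathrm{TV}(p,q)=1-\sum\min(p,q)$, we get
$$\mathrm{TV}(\mu^{\pi_k},\mu^\star)\le\mathrm{TV}(\mu_{M_k}^{\pi_k},\mu^\star)+\epsilon+\sum_{x_{1:H}:\ x_{1:H-1}\text{ live}}\big|\mu_{M_k}^{\pi_k}(x_{1:H})-\mu^{\pi_k}(x_{1:H})\big|.$$

Lemma A.2 bounds the first term. For the last term, apply Lemma A.3 from step 1 to step $H$, with $\mathcal G$ the live histories. On $\mathcal G$, the vectors in that lemma are $p_k(\tau_h)b(\tau_h)$. Since each $\pi_j^{[1]}$ is uniform, Lemma A.1 gives
$$(k-1)\,\|U_1^{M_k}\rho^{M_k}-U_1\rho\|^2\le12\beta.\tag{5}$$
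So the initial term averages to $O(\sqrt{\beta/T})$ over $k$. Lemma A.4 bounds the averages of the other terms. Convexity of total variation completes the proof. ∎

## B Proofs of Theorem 2 and Corollary 3

We first prove (2). It is immediate if $v$ has one sign. Otherwise, up to sign, $v=pb-qb'$ with $p\ge q>0$ and disjointly supported distributions $b,b'$. Observability gives $\|Ov\|\ge2p\gamma-(p-q)$, and total mass gives $\|Ov\|\ge p-q$. Adding these yields $2\|Ov\|\ge2p\gamma\ge\gamma\|v\|$.

**Lemma B.1.** *Let $O$ be $\gamma$-observable, let $w$ be a distribution on states, and let $D\ge1$ be an integer. There are lists $\mathcal L(x)$ of at most $2D$ states such that, for $s\sim w$ and $x\sim O(\cdot|s)$,*
$$\Pr[s\in\mathcal L(x)]\ge\gamma-3/\sqrt D.$$

*Proof.* Put the at most $D$ states with $w(s)\ge1/D$ on every list. Let $w'$ be the restriction of $w$ to the other states, so $\|w'\|_2\le1/\sqrt D$. Let $z_x(s)=w'(s)O(x|s)$. Add to $\mathcal L(x)$ the states with the $D$ largest entries of $z_x$, and let $\mathrm{top}(x)$ be the sum of those entries. The other entries are at most $\|z_x\|/D$, so
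$$\|z_x\|_2\le\mathrm{top}(x)+\|z_x\|/\sqrt D.$$

Every vector $v$ is within $|\sum_sv(s)|$ of a zero-sum vector. Observability thus gives $\|Ov\|\ge\gamma\|v\|-2|\sum_sv(s)|$. Apply this to $w'$ with independent random signs and take expectations:
$$\gamma\|w'\|-\frac2{\sqrt D}\le\mathbb E\|Ov\|\le\sum_x\|z_x\|_2\le\sum_x\mathrm{top}(x)+\frac1{\sqrt D}.$$
The states on every list contribute a further $1-\|w'\|\ge\gamma(1-\|w'\|)$. ∎

**Proof of Theorem 2.** Fix $\pi$ and $h$. If $h-1\le L$, the view determines the belief and there is nothing to prove. Otherwise take $D=\lceil9L^2/(1-\gamma)^2\rceil$.

We choose lists for $t=h-L,\dots,h-1$ in order, and call step $t$ a *hit* if $s_t\in\mathcal L_t(x_t)$. To choose $\mathcal L_t$, apply Lemma B.1 to the law of $s_t$ given that no earlier step in the window was a hit. If that event is impossible, use empty lists. Given $s_t$, the frame $x_t$ is independent of the past. So the probability of no hit is at most
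$$(1-\gamma+3/\sqrt D)^L\le(1-\gamma)^L(1+1/L)^L\le e(1-\gamma)^L.$$

Assign to each view the span of the at most $2DL$ vectors
$$B_{h-1}(x_{h-1},a_{h-1})\cdots B_t(x_t,a_t)\mathbf 1_s,\qquad h-L\le t<h,\quad s\in\mathcal L_t(x_t),$$
where $\mathbf 1_s$ is the point mass at $s$. These vectors depend only on the view. By the Markov property, $\mathbb P^\pi(\tau_h,\ \text{first hit at }t,\ s_t=s,\ s_h=\cdot)$ is a multiple of the corresponding vector. The distance from $b(\tau_h)$ to the span is therefore at most $\mathbb P^\pi(\text{no hit}\mid\tau_h)$. Taking expectations proves the theorem. ∎

**Proof of Corollary 3.** Constants in this proof may depend on $K$ and $\gamma$. Let $W=\log(2H\beta/\epsilon)$ and $W_1=W+\log c_1$. Choose
$$L=\Big\lceil\frac{\log(c_1HW^2/\epsilon)}{\log(1/(1-\gamma))}\Big\rceil,\qquad T=\big\lceil c_2K^LH^2d^3\beta W_1^2/\epsilon^3\big\rceil.$$
Theorem 2 gives $d=O(W_1^3)$ and $\eta\le e\epsilon/(c_1HW^2)$, and we have $\iota=O(W_1+\log c_2)$.

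Apply Theorem 1 with $\kappa=2/\gamma$ and with $\epsilon/4$ in place of $\epsilon$, taking $n$ large enough that $2\epsilon_{\rm v}\le\epsilon/4$. Choosing first $c_2$ and then $c_1$ large makes each of the last two terms at most $\epsilon/4$. The algorithm uses $HT$ episodes, and $K^L\le K(c_1HW^2/\epsilon)^\lambda$. ∎

## C Proofs of Theorem 4 and Proposition 5

**Proof of Theorem 4.** Put $X=H/(40\epsilon(L_0+2))$ and $L=\lfloor\log X/\log\frac1{1-\gamma}\rfloor-1$. Then $L\le L_0$ and $K^L\ge X^\lambda/K^2$. If $L<1$, the stated budget is negative, so assume $L\ge1$. Let $B=\lfloor(H-1)/(L+2)\rfloor$ and $p=(1-\gamma)^{L+1}$. We have $B\ge H/(4(L_0+2))$ and $p\ge1/X$, so $Bp\ge10\epsilon$.

*Construction.* Fix $\theta\in\mathcal A^L$. The states *start*, *idle* and *crash* are always displayed. Every other state is a tuple, which is displayed with probability $\gamma$ and otherwise gives a blank frame. This sensor is $\gamma$-observable. An episode consists of $B$ blocks, each with positions $0,\dots,L+1$.

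- At position $0$ the state is *start*. Action $a_0$ leads to the tuple $(z)$ with $z=\mathbf 1[a_0=1]$.
- At position $i\in\{1,\dots,L\}$ the tuple is $(z,u_1,\dots,u_{i-1})$. After a blank frame and action $a_i$, a fresh uniform function $u_i:\mathcal A\to\{0,1\}$ is drawn. The next state is $(z\oplus u_i(a_i),u_1,\dots,u_i)$.
- At position $L+1$, after a blank frame, the system crashes unless
$$\mathbf 1[a_{L+1}=1]=z\oplus u_1(\theta_1)\oplus\dots\oplus u_L(\theta_L).\tag{6}$$

If a tuple is displayed, the system idles until the next block. This is the only dependence of the transitions on the frame. The state *crash* is absorbing, and an uncrashed system idles after block $B$. The cost is $\mathbf 1[x_H=\textit{crash}]$.

*The videos are uninformative.* In each block the expert $\pi_\theta$ draws $a_0$ uniformly from $\{1,2\}$, plays $\theta$, and repeats $a_0$. It never crashes. At most one tuple is displayed per block, and its bit $z$ is uniform and independent of its functions $u_i$. So the video law does not depend on $\theta$.

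*Interaction is nearly uninformative.* Let $M_0$ be the model in which a fair coin replaces the check (6). Say that a block *tests* $a_{1:L}$ if all $L+1$ of its tuple frames are blank. In such a block the functions $u_i$ are independent of everything the learner has seen, and they are discarded afterwards. If $a_{1:L}\ne\theta$, the right side of (6) is therefore a fair coin. So interaction with $M_\theta$ and with $M_0$ can be coupled to agree until some block tests $\theta$.

In $M_0$, every policy crashes with probability
$$q=1-(1-p/2)^B\ge1-e^{-5\epsilon}>2\epsilon,$$
and makes $2q\le2$ tests per episode in expectation. Run the algorithm in $M_0$ for $N$ episodes and draw $\theta$ uniformly. It tests $\theta$ with probability at most $2N/K^L$.

For the output policy, let $q_\theta$ be its probability of testing $\theta$ in $M_0$. Its cost in $M_\theta$ is at least $q-q_\theta$. Since $\sum_\theta q_\theta\le2q$, this exceeds $q/2>\epsilon$ for all but at most four values of $\theta$. The success probability, averaged over $\theta$, is thus at most $(2N+4)/K^L\le1/2$. ∎

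**Proof of Proposition 5.** The expert plays a secret $\theta\in\{2,\dots,K\}^{H-1}$. Frames are blank until step $H$, when the state is displayed. It is *open* if the actions were $\theta$ and *closed* otherwise.

In the first family, the state records only whether all actions so far agree with $\theta$. There are two states per step, so the hidden rank is $(0,2,0)$.

In the second family, the state before step $H$ records all actions so far. In addition, action $1$ moves the system to an absorbing state that displays this record. Uniform play identifies the current state with probability at least $1/K$, so $\|U_hv\|\ge\|v\|/K$ and $\kappa=K$.

In both families the expert's video is constant. Each episode checks at most one candidate for $\theta$ and reveals nothing else about it. An output policy reaches *open* with probability at least $3/4$ for at most one $\theta$. Averaging over $\theta$ gives the bound. ∎

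## D Proof of Theorem 7

Fix $h<H$. Let $\nu^\star$ and $\nu_k$ be the true laws of $s_h$ under the expert and under $\pi_k$. Let $\nu_k'$ be its law under $\pi_k$ in $M_k$. Since the sensor is shared, Lemma A.2 gives $\|(\nu_k'-\nu^\star)_+\|\le2\epsilon_{\rm v}/\gamma$. Define
$$w_k=\min(\nu_k,\nu^\star),\qquad\ell_k(s)=\max_a\mathrm{TV}\big(P_h^{M_k}(\cdot|s,a),P_h(\cdot|s,a)\big).$$

Couple the runs of $\pi_k$ in $M_k$ and $M^\star$ with maximally coupled transitions, sharing frames and actions while the states agree. The probability of still being coupled and at $s$ is at most $\min(\nu_k,\nu_k')(s)$. So the runs separate at step $h$ with probability at most $\langle w_k,\ell_k\rangle+2\epsilon_{\rm v}/\gamma$.

Under $\pi_j^{[h]}$, independent noise implies that the law of $(x_h,a_h,x_{h+1})$ is $O_h\otimes I\otimes O_{h+1}$ applied to the law of $(s_h,a_h,s_{h+1})$. Apply (2) to one factor at a time. The two models' laws of $(s_h,a_h,s_{h+1})$ then differ by at most $4\gamma^{-2}\|\mathbb P_{M_k}^{\pi_j^{[h]}}-\mathbb P^{\pi_j^{[h]}}\|$. Replacing the $s_h$-marginal of $M_k$ by the true one at most doubles this difference. Hence
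$$\sum_{j<k}\langle\nu_j,\ell_k\rangle\le\frac{4K}{\gamma^2}\sum_{j<k}\big\|\mathbb P_{M_k}^{\pi_j^{[h]}}-\mathbb P^{\pi_j^{[h]}}\big\|\le\frac{14K\sqrt{\beta T}}{\gamma^2},$$
where the last step uses Lemma A.1.

Let $W_k=\nu^\star+\sum_{j<k}w_j$. Since $w_k\le\nu^\star$, we have $\sum_kw_k^2/W_k\le2\nu^\star\log(1+T)$ pointwise, reading $0/0$ as $0$. Cauchy–Schwarz and $\ell_k\le1$ give
$$\frac1T\sum_k\langle w_k,\ell_k\rangle\le\sqrt{\frac{2\log(1+T)}T\Big(1+\frac{14K\sqrt{\beta T}}{\gamma^2}\Big)}.$$
By (5) and observability, the initial states differ with average probability $O(\gamma^{-1}\sqrt{\beta/T})$. Now sum over $h$ and add the error $2\epsilon_{\rm v}$ from Lemma A.2. The stated $n$ and $T$ make the total at most $\epsilon$. ∎

## E Proof of Theorem 8

Let $\pi^\star\in\Pi$ satisfy $\mu^{\pi^\star}=\mu^\star$. Lemma A.2 gives $\|\tilde\mu-\mu^\star\|\le\zeta$. By Lemma A.1, once $\omega$ has been rehearsed at step $h$, every model that survives at any later time satisfies
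$$\big\|\mathbb P_M^{\omega^{[h]}}-\mathbb P^{\omega^{[h]}}\big\|\le\zeta.\tag{7}$$
Let $\nu_h$ and $\nu_h^M$ be the measures of $s_h$ under $\omega_h$ in $M^\star$ and in $M$. Set $E_j=G^jK\zeta/\gamma$, so that $\epsilon_j=10KHE_j/\gamma$. Set also $\delta_j=4K\epsilon_j/\gamma^2$ and $\Delta_j=\sum_{i<j}\delta_i$. Induction on $j$ gives $K\zeta/\gamma+\Delta_j\le E_j$. We again read $0/0$ as $0$.

**Step 1: Rehearsal controls the error at individual latent states.** By (1) and (7), a surviving model satisfies
$$\sum_{x,a}\big\|U_{h+1}^MB_h^M(x,a)\nu_h^M-U_{h+1}B_h(x,a)\nu_h\big\|\le K\zeta.\tag{8}$$
Independent noise gives $\nu_h(s)P_h(\cdot|s,a)=\sum_xO_h^+(s,x)B_h(x,a)\nu_h$. Let $\ell_h(s)=\max_aN_{h+1}^M(P_h(\cdot|s,a))\le1$. Since $N_{h+1}^M$ is a seminorm and $\sum_s|O_h^+(s,x)|\le1/\gamma$, inequality (8) yields $\langle\nu_h,\ell_h\rangle\le K\zeta/\gamma$. So for every $z\ge0$,
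$$\langle z,\ell_h\rangle\le K\zeta/\gamma+\|(z-\nu_h)_+\|.\tag{9}$$

**Step 2: The invariant.** We define sub-measures $y_t$ of the expert's law of $(\tau_t,s_t)$ whose state marginals are at most $\nu_t$. Let $y_1=\rho$. For $t\ge2$, take $u$ and $j$ as in Algorithm 2. Evolve $y_u$ under $\pi^\star$, and let $z_h$ be the resulting state marginal at step $h$. Obtain $y_t$ by multiplying the evolved measure at step $t$ by $\min(1,\nu_t(s)/z_t(s))$. We prove by induction on $t$ that the mass removed satisfies
$$\|(z_t-\nu_t)_+\|\le\delta_j.\tag{10}$$
If $j=0$, then $z_t\le\nu_t$ and nothing is removed. So assume $j\ge1$.

The map $t\mapsto u$ clears the lowest nonzero binary digit of $t-1$. Iterating it from any $h$ with $u<h<t$ leads to $u$, through distinct levels below $j$. By induction, $y_h$ is the evolution of $y_u$ with mass at most $\Delta_j$ removed. Hence (9) gives
$$\langle z_h,\ell_h\rangle\le E_j\qquad(u<h<t).\tag{11}$$

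**Step 3: A certified splice reproduces the evolution of $y_u$.** For $i=(\tau_u,\tilde x)$, let $\sigma_i$ act as $\pi^\star$ would after history $\tau_u$ and frame $\tilde x$, except that it plays $a_{t-1}$ uniformly. Put
$$f_i(x)=\sum_sO_u^+(s,x)\,\frac{y_u(\tau_u,s)\,O_u(\tilde x|s)}{\nu_u(s)}.$$
Then $\sum_i|f_i(x)|\le1/\gamma$, so this defines a splice $\xi^\star$. Moreover,
$$\sum_x\nu_u(s)O_u(x|s)f_i(x)=y_u(\tau_u,s)O_u(\tilde x|s).$$
The true transitions ignore $x_u$, so $\xi^\star$ has true state marginal $z_h$ for $u<h<t$.

For each $i$ and each first action $a$, apply Lemma A.3 from step $u+1$ to step $t$, with no restriction on histories. The starting vectors are $\sigma_i(a)\sum_xf_i(x)B_u(x,a)\nu_u$ and its analogue in $M$. By (8), the initial terms sum to at most $K\zeta/\gamma$. At a later step $h+1$, the true vectors are nonnegative combinations of the $P_h(\cdot|s,a')$, with total weight $z_h(s)$ on each $s$. By (11), the terms for that step sum to at most $E_j$.

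With $\kappa=2/\gamma$, every surviving model therefore predicts the law of $(x_{t-1},x_t)$ under $\xi^\star$ to within $4KHE_j/\gamma=0.4\epsilon_j$. The true $x_{t-1}$-marginal is nonnegative and at most the expert's, which is within $\zeta$ of $\tilde\mu_{t-1}$. So $\xi^\star$ is certified throughout the inner loop.

**Step 4: The inner loop has at most $1/\epsilon_j$ rounds.** Let $w$ be the true measure of $s_{t-1}$ under the current $\omega$. Let $\bar P=\frac1K\sum_aP_{t-1}(\cdot|\cdot,a)$. Put $\psi=|O_{t-1}^+|\,\tilde\mu_{t-1}$, with absolute values taken entrywise. The potential $\Phi=\|\min(w,\psi)\|$ never exceeds $1/\gamma$.

Let $\xi$ be certified, with true signed marginal $m$ on $s_{t-1}$. Since $m=O_{t-1}^+\mathbb P^\xi(x_{t-1}=\cdot)$, certification gives $\|(|m|-\psi)_+\|\le\epsilon_j/\gamma$. The state marginal of $\bar\xi$ dominates $|m|$. So adding $\bar\xi$ raises $\Phi$ by at least $\|(\min(|m|,\psi)-w)_+\|$.

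Suppose this quantity is at most $\epsilon_j/\gamma$. Let $m'$ be $m$ clipped to $[-w,w]$, so that $\|m-m'\|\le2\epsilon_j/\gamma$. The function $g(x)=\sum_sO_{t-1}^+(s,x)m'(s)/w(s)$ is bounded by $1/\gamma$. In $M^\star$, the two measures in the definition of "explained" are $O_t\bar Pm$ and $O_t\bar Pm'$. By certification and (7), in any surviving model they differ by at most
$$2\epsilon_j/\gamma+\epsilon_j+\zeta/\gamma\le4\epsilon_j/\gamma.$$
So $\xi$ is explained. Every round therefore raises $\Phi$ by more than $\epsilon_j/\gamma$, which proves the bound on the number of rounds.

**Step 5: Closing the induction.** When the loop ends, $\xi^\star$ is explained by some $g$. Let $m_g(s)=w(s)\sum_xO_{t-1}(x|s)g(x)\le w(s)/\gamma$. The test in $M^\star$, together with invertibility of $O_t$, gives $\|\bar Pz_{t-1}-\bar Pm_g\|\le4\epsilon_j/\gamma^2$. Since $z_t\le K\bar Pz_{t-1}$ and $\nu_t=(K/\gamma)\bar Pw$, inequality (10) follows.

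**Step 6: Accuracy and cost.** Each $y_h$ misses at most $\Delta_J$ of the expert's mass. By (7), (9) and Lemma A.3, every surviving model has $\|\mu_M^{\pi^\star}-\mu^\star\|\le4KHE_J/\gamma\le\epsilon_J$. Since $M^\star$ survives, the output satisfies
$$\|\mu^{\hat\pi}-\mu^\star\|\le\epsilon_J+2\zeta\le\epsilon.$$

Step 4 gives $|\omega_t|\le K|\omega_u|/(\gamma^2\zeta)$. Iterating $t\mapsto u$ reaches step 1 within $J$ moves, so all weights are at most $(K/(\gamma^2\zeta))^J$. There are at most $H(1+1/\zeta)$ rehearsals. The total number of episodes is therefore $\beta\zeta^{-O(J)}$, which is the stated bound. ∎
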